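# The Price of Not Unrolling in Invariant Inference With the Fence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Shoham showed that polynomially many SAT calls suffice to infer an inductive invariant if some invariant has a short CNF, a short DNF, and a boundary that is reachable within $s$ steps (the *fence condition*). Their calls unroll the transition relation $s$ times. We study how far this can be lowered by black-box algorithms, which see the system through precondition/postcondition queries and pay for their number and size. Consider systems over $n$ variables in which the fenced invariant is a decision list, and allow $\ell$ unrollings, where $\ell\le s\le n$.

(i) With CNF postconditions, as in IC3/PDR, the optimal cost is $n^{\Theta(\log(s/\ell))\pm O(1)}$. It is polynomial exactly when $s/\ell$ is bounded.

(ii) With pre- and postconditions of any fixed depth, such as the conjunctions of DNFs produced by the monotone theory, the cost is still at least $n^{\Omega(\log(s/\ell)/\log\log n)-O(1)}$.

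(iii) With thresholds of CNFs, polynomially many one-step queries suffice, if computation between queries is free.

The lower bounds are unconditional. They allow randomization, arbitrary inductiveness checks and any form of output. For monotone invariants that only have a short CNF, one-step queries with CNF postconditions cost $2^{\Omega(\sqrt n)}$ already when $s=2$.

## 1 Introduction

SAT-based invariant inference comes in two styles. Interpolation [19] asks the solver about executions of many steps, using an unrolled transition relation. IC3/PDR [4, 8] asks about one step at a time and records the answers in a sequence of formulas, called frames. Avoiding unrolling keeps each SAT instance small. This paper asks what it costs in the number of SAT calls.

A natural setting for the question is the *fence condition* of Feldman, Sagiv, Shoham and Wilcox [11], which requires the boundary of an invariant $I$ in the Hamming cube to be reachable in $s$ steps. Under this condition, model-based interpolation [3, 7] is efficient when $I$ is a short monotone CNF [11]. Using Bshouty's monotone theory [5], Feldman and Shoham [13] obtained an efficient algorithm, CDNF-ITP, for every $I$ that is short in both CNF and DNF. This includes small decision trees.

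Both results use bounded model checking (BMC) with bound $s$. Whether similar results hold without unrolling was left open in [11]. Moreover, [13] suggests that the richer formulas of the monotone theory, conjunctions of DNFs, may also benefit property-directed reachability. We show that in the worst case the answer depends on the language of the frames, and that conjunctions of DNFs are not rich enough.

***Clausal queries.*** PDR asks whether a clause holds after one step. We construct systems whose fenced invariant is a monotone decision list on $O(\log s)$ of the $n$ variables. For $s\le n$, black-box algorithms that ask such questions need $n^{\Omega(\log s)}$ of them, even with arbitrary preconditions. CDNF-ITP solves the same systems with $O(n^2\log^2 s)$ BMC checks. We also give an algorithm that matches the lower bound up to the constant in the exponent. Thus, with clausal queries, the unrolling bound can be divided by any constant at polynomial cost, and by no unbounded factor.

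***Richer frames.*** For $s=n$, a superpolynomial lower bound persists when frames are AND/OR formulas of any fixed depth. In contrast, one threshold gate on top of CNFs makes the number of one-step queries polynomial. What shallow frames lack is the ability to count.

***Hiding an execution.*** We draw the invariant at random and give the system many transitions that each refute very few candidate invariants. The solver answers with these whenever it can. We then plant one short execution that establishes the fence. Some of its $s$ steps must refute about a $1/s$ fraction of the candidates, so they must never be revealed. The main work is to show that a query that is likely to catch a planted step also catches an uninformative one. For formulas of bounded depth this uses the switching lemma together with the spread lemma.

Our contributions, all for black-box algorithms and $\ell\le s\le n$, are as follows.

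- For clausal one-step queries, we prove a lower bound of $n^{\Omega(\log s)}$ for fenced decision lists, and of $2^{\Omega(\sqrt n)}$ for 2-fenced monotone CNFs (§4).
- For one-step queries of any fixed depth, we prove a lower bound of $n^{\Omega(\log s/\log\log n)-O(1)}$ for fenced decision lists (§5).
- We extend the decision-list bounds to $\ell$ unrollings and give a matching clausal algorithm. We also show that threshold frames need only polynomially many one-step queries (§6).

Definitions appear in §2 and the common construction in §3. Earlier work is discussed in §7 and open questions in §8.

## 2 Preliminaries

A state is a valuation of $n$ Boolean variables, and a formula is identified with its set of states. Logarithms are base 2, and $[m]=\{1,\dots,m\}$. A *$q$-random* subset contains each element independently with probability $q$.

***Systems and fences.*** A transition system is a triple $(\mathit{Init},\delta,\mathit{Bad})$, where $\delta$ is a set of pairs of states and $\mathit{Init},\mathit{Bad}$ are nonempty sets of states. An *inductive invariant* contains $\mathit{Init}$, avoids $\mathit{Bad}$, and is closed under $\delta$. Let $R_s$ be the set of states reachable from $\mathit{Init}$ in at most $s$ steps. An inductive invariant $I$ is (forwards) *$s$-fenced* if $R_s$ contains every state of $I$ that has a Hamming neighbor outside $I$.

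***Formulas.*** We write $|I|_{\rm cnf}$ and $|I|_{\rm dnf}$ for the least number of clauses in a CNF for $I$ and of terms in a DNF for $I$. A formula of *depth $D$* has at most $D$ levels of unbounded fan-in AND/OR gates over literals. Its *size* is its number of nodes. A conjunction of DNFs has depth 3.

The *rank* of a decision tree [9] is 0 for a leaf. For an inner node it is the larger of the ranks of the two subtrees, plus one if these are equal. The rank of $I$ is the least rank of a tree for $I$. It does not increase when variables are fixed, and a tree with $m$ leaves has rank at most $\log m$. A *decision list* is a function of rank at most 1. Its CNF and DNF sizes are at most $n+1$.

The result whose limits we study is the following.

**Theorem 1 ([13, §5]).** *If a system has an $s$-fenced invariant $I$, then CDNF-ITP finds an inductive invariant using $O(|I|_{\rm cnf})$ inductiveness checks and $O(n^2|I|_{\rm cnf}|I|_{\rm dnf})$ BMC checks with bound $s$.*

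***Queries.*** We follow the black-box approach of [10]. An algorithm knows $\mathit{Init}$, $\mathit{Bad}$ and the class its input comes from, but accesses $\delta$ only through queries. The *$i$-step query* $(\alpha,\beta)$ asks whether every execution of $i$ transitions that starts in $\alpha$ ends in $\beta$. If so, the query is *valid*. Otherwise the solver returns a violating execution of its choice.

One-step queries are the *Hoare queries* of [10]. A one-step query $(\alpha,\alpha)$ is an *inductiveness check*. An algorithm has *unrolling bound* $\ell$ if it only uses $i\le\ell$. A BMC check with bound $\ell$ amounts to $\ell$ such queries.

We consider two restrictions on the queries *other than inductiveness checks*.

- In a *clausal* algorithm, $\beta$ is a CNF and $\alpha$ is arbitrary. The size of the query is the number of clauses of $\beta$.
- In a *depth-$D$* algorithm, $\alpha$ and $\beta$ have depth $D$. The size of the query is the larger of their sizes.

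Inductiveness checks may use any formula and have size 1. Black-box IC3/PDR is clausal with unrolling bound 1 when $\neg\mathit{Bad}$ is a CNF, whatever its generalization strategy.

An algorithm, possibly randomized, *solves* a class of systems *at cost $Q$* if the following holds for every system in the class and every solver. With probability at least $1/2$, it makes at most $Q$ queries, each of size at most $Q$, and outputs an inductive invariant. The output may have any form and length, and computation between queries is free.

## 3 Hiding a Short Execution

In this section and the next two, $\mathit{Init}$ is the all-true state and $\mathit{Bad}$ is the all-false state.

### 3.1 Cheap and Hidden Transitions

Let $\mathbf I$ be a random set of states that always contains $\mathit{Init}$ and avoids $\mathit{Bad}$. Define
$$\mathrm{loss}(\sigma,\sigma')=\Pr[\sigma\in\mathbf I\text{ and }\sigma'\notin\mathbf I].$$
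Fix $\varepsilon>0$. A pair of states is *cheap* if its loss is at most $\varepsilon$. The set $\delta_0$ of cheap pairs depends on the distribution of $\mathbf I$ but not on its outcome.

Let $\mathbf P$ be a set of *hidden* pairs, drawn jointly with $\mathbf I$, whose post-states lie in $\mathbf I$. The random system has the transition relation
$$\delta=\{(\sigma,\sigma')\in\delta_0:\ \sigma\notin\mathbf I\text{ or }\sigma'\in\mathbf I\}\ \cup\ \mathbf P. \tag{1}$$
Then $\mathbf I$ is an inductive invariant and $\delta$ is reflexive. A one-step query *exposes* $\mathbf P$ if it is valid for $\delta_0$ but is violated by a pair in $\mathbf P$.

**Lemma 1.** *Suppose that the graph $\delta_0$ is strongly connected. Let $\mathcal Q$ be a set of one-step queries, each of which exposes $\mathbf P$ with probability at most $\gamma$. There is a solver against which every algorithm that makes at most $Q$ queries, each in $\mathcal Q$ or an inductiveness check, outputs an inductive invariant of (1) with probability at most $(Q+1)\varepsilon+Q\gamma$.*

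*Proof.* Order all pairs of states with the cheap ones first. The solver returns the first violating transition. Fix the coins of the algorithm and run it on $\delta_0$, stopping it if it breaks the restrictions on its queries. This gives a fixed sequence of at most $Q$ queries and possibly an output $J$. We compare the answers to these queries with the answers for $\delta$.

If a query is violated in $\delta_0$, its first violating pair is cheap. Except with probability $\varepsilon$ that pair belongs to $\delta$, and then the answer is unchanged. If a query is valid for $\delta_0$, its answer changes only if it exposes $\mathbf P$. An inductiveness check never does so, because by strong connectivity only the empty set and the set of all states are closed under $\delta_0$.

Hence, except with probability $Q(\varepsilon+\gamma)$, the run on $\delta$ is the same as the run on $\delta_0$. If $J$ contains $\mathit{Init}$ and avoids $\mathit{Bad}$, then some fixed cheap pair leaves $J$. Except with probability $\varepsilon$ this pair belongs to $\delta$, and then $J$ is not inductive. Averaging over the coins completes the proof. ∎

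### 3.2 Sweeping Through Decision Lists

Let $2kw+1\le n$. A *table* is an array $x\in\{0,*,1\}^{[k]\times[w]}$ with $k$ rows. We order entries by $0<*<1$ and tables entrywise. Each cell has two variables $(u,v)$, which encode $0,*,1$ as $(0,0),(0,1),(1,1)$. There is one more variable $z$, and the other variables are unused. Let $\langle x,b\rangle$ be the state that encodes $x$, has $z=b$, and sets the unused variables to false.

A tuple $h\in[w]^k$ selects one cell in each row. Writing $u_j,v_j$ for the variables of the cell $(j,h_j)$, define
$$I_h=u_1\lor\bigl(v_1\land\bigl(u_2\lor\bigl(v_2\land\cdots(u_k\lor(v_k\land z))\cdots\bigr)\bigr)\bigr).$$
On $\langle x,b\rangle$, the value of $I_h$ is the first selected entry that is not $*$, or $b$ if there is none. It is a monotone decision list on $2k+1$ variables, with $k+1$ terms and $k+1$ clauses. We take $\mathbf I=I_h$ for a uniformly random $h$.

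**Lemma 2.** *Let $x\le y$ be tables, and suppose that each row has at most $r$ cells that are $*$ in both. Then $\mathrm{loss}(\langle x,1\rangle,\langle y,0\rangle)\le(r/w)^k$.*

*Proof.* Suppose that $h$ selects a cell that is not a common star, and take the first such cell. If $x$ is $0$ there, then $\langle x,1\rangle\notin I_h$. Otherwise $y$ is $1$ there, and $\langle y,0\rangle\in I_h$. So only tuples that select $k$ common stars contribute to the loss. ∎

A *labeling* is a map $\lambda:[k]\times[w]\to[L]$. For $t\in[L]^k$, let $x^{\lambda,t}$ be the table whose entry $(j,a)$ is $0$, $*$ or $1$ according to whether $\lambda(j,a)$ is less than, equal to or greater than $t_j$.

A labeling is *pointed* if each row has exactly one cell with label $L$. These cells form a tuple $h(\lambda)$. For a pointed $\lambda$, let $\delta_\lambda$ be the relation (1) with invariant $I_{h(\lambda)}$ and hidden pairs
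$$P_\lambda=\bigl\{(\langle x^{\lambda,t},1\rangle,\langle x^{\lambda,t},0\rangle):\ t\ne(L,\dots,L)\bigr\}.$$
We will draw $\lambda$ from distributions that are invariant under permuting the cells of any row, so that $h(\lambda)$ is uniform.

**Lemma 3.** *Let $\varepsilon\ge w^{-k}$. Then $\delta_0$ is strongly connected. For every pointed $\lambda$, the post-states of $P_\lambda$ lie in $I_{h(\lambda)}$, and $I_{h(\lambda)}$ is a $2L^k$-fenced invariant of $\delta_\lambda$.*

*Proof.* For $h'\in[w]^k$ let $\lambda(h')=(\lambda(1,h'_1),\dots,\lambda(k,h'_k))$. With $\preceq$ denoting the lexicographic order,
$$\langle x^{\lambda,t},1\rangle\in I_{h'}\iff t\preceq\lambda(h'),\qquad \langle x^{\lambda,t},0\rangle\in I_{h'}\iff t\prec\lambda(h'). \tag{2}$$
The tuple $h(\lambda)$ has labels $(L,\dots,L)$, which gives the claim about post-states.

Consider the *sweep*, the sequence that starts at $\mathit{Init}$ and visits $\langle x^{\lambda,t},1\rangle$ and then $\langle x^{\lambda,t},0\rangle$ for each $t$ in lexicographic order. It stops at $\sigma^*=\langle x^{\lambda,(L,\dots,L)},1\rangle$, after $2L^k-1$ steps. A step that keeps $t$ is hidden, and by (2) every other step has loss 0. So the sweep is an execution of $\delta_\lambda$.

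By (2), $\sigma^*\in I_{h'}$ only for $h'=h(\lambda)$. Every pair that starts at $\sigma^*$ is therefore cheap, and $\delta_\lambda$ leads from $\sigma^*$ to every state of $I_{h(\lambda)}$. Thus the entire invariant is reachable in $2L^k$ steps.

For strong connectivity, use the labeling $\lambda(j,a)=a$ with $L=w$. By (2), each step of its sweep has loss at most $w^{-k}$. Hence $\mathit{Init}$ reaches every state in $\delta_0$. Conversely, every pair that ends at $\mathit{Init}$ has loss 0. ∎

*Example 1.* Let $k=1$, $w=5$ and $\lambda=(1,2,1,3,2)$. The three tables are $(*,1,*,1,1)$, $(0,*,0,1,*)$ and $(0,0,0,*,0)$. Along the sweep, the set of $h'$ for which $I_{h'}$ contains the current state shrinks from $[5]$ to $\{2,4,5\}$ and then to $\{4\}$. Both reductions happen in hidden steps.

*Remark 1.* For $k\le\log n$ and $L\le n$, the relation $\delta_\lambda$ has a formula of polynomial size. Group the tuples $h$ by the rows in which $I_h$ is decided on $\sigma$ and on $\sigma'$. This writes $w^k\,\mathrm{loss}(\sigma,\sigma')$ as a sum of at most $(k+1)^2$ products of $k$ row counts, which a circuit of fan-in two computes in depth $O(\log n)$. Membership in $P_\lambda$ is checked row by row.

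## 4 Lower Bounds for Clausal Queries

Three labels are enough to hide the sweep from clauses.

**Theorem 2.** *Let $n$ be sufficiently large and $1\le k\le\log n$. There is a class of systems over $n$ variables, each with a $(2\cdot3^k)$-fenced invariant of the form $I_h$, that no clausal algorithm with unrolling bound 1 solves at cost $n^{k/4}$.*

Trying every $h$ takes at most $n^k$ inductiveness checks. On this class, then, clausal one-step queries improve on enumeration by at most a constant factor in the exponent. By Theorem 1, CDNF-ITP needs only $O(k^2n^2)$ BMC checks.

*Proof.* Let $b=\lfloor((n-1)/2k)^{1/3}\rfloor$, $w=b^3$ and $\varepsilon=b^{-k}$. For large $n$ we have $b\ge n^{0.3}$. Label each row independently and uniformly, subject to having one cell with label 3, $b^2$ cells with label 2, and label 1 elsewhere. The class consists of the resulting systems $\delta_\lambda$, which are fenced by Lemma 3.

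Fix a query $(\alpha,\beta)$ that is valid for $\delta_0$. Fix a non-tautological clause of $\beta$, and let the cube $G$ be its negation. Let $Z_j$ be the set of cells of row $j$ that have a variable occurring negatively in $G$.

Suppose that a hidden pair leads from $\alpha$ into $G$. That is, $\langle x,1\rangle\in\alpha$ and $\langle x,0\rangle\in G$ for some $x=x^{\lambda,t}$. Then $x$ has no entry 1 in any $Z_j$. Obtain $y$ from $x$ by setting every cell outside $\bigcup_jZ_j$ to 1. We have $x\le y$ and $\langle y,0\rangle\in G$.

The pair $(\langle x,1\rangle,\langle y,0\rangle)$ violates the query, so it is not cheap. By Lemma 2, some $Z_j$ contains more than $b^2$ stars of $x$. Only label 1 occurs that often, so $t_j=1$. Cells of this row with larger labels are 1 in $x$, and hence lie outside $Z_j$. We conclude that
$$\text{for some } j,\quad |Z_j|>b^2\ \text{ and all cells of } Z_j \text{ have label } 1.$$

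The sets $Z_j$ do not depend on $\lambda$, so this event has probability at most $k(1-1/b)^{b^2}\le ke^{-b}$. A query with at most $Q$ clauses thus exposes $P_\lambda$ with probability at most $Qke^{-b}$. For $Q=n^{k/4}$, Lemma 1 bounds the success probability by $2n^{-k/20}+Q^2ke^{-b}=o(1)$. ∎

We show in §6 that a short CNF together with a short DNF keeps the cost quasi-polynomial. Without the short DNF, even one extra step of unrolling can matter exponentially.

**Theorem 3.** *For sufficiently large $n$ there is a class of systems over $n$ variables, each with a 2-fenced invariant that is a monotone CNF with $O(\sqrt n)$ clauses, on which clausal algorithms with unrolling bound 1 have cost $2^{\Omega(\sqrt n)}$.*

Dual model-based interpolation, which is clausal, solves this class with $O(n^{3/2})$ BMC checks of bound 2 (see [11] and [13, §5.1]).

*Proof.* Let $m$ be the largest integer with $2m^2+m\le n$. Use variables $y_1,\dots,y_{2m^2}$ and an $m$-bit counter $\bar z$. Let
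$$\mathbf I=[\bar z\ge a]\land\bigwedge_{i=1}^m\bigvee_{j=1}^m y_{\pi(i,j)},$$
where $a\in[2^m-1]$ and all $\pi(i,j)\in[2m^2]$ are independent and uniform. The comparison is a monotone CNF. For each bit $i$ that is 1 in $a$, it has the clause consisting of $z_i$ and the more significant $z_j$ with $a_j=0$. So $\mathbf I$ has at most $2m$ clauses. Put $\varepsilon=m2^{-m}$.

Decrementing the counter has loss at most $1/(2^m-1)\le\varepsilon$. Pairs that start with $\bar z=0$ or end at $\mathit{Init}$ have loss 0. Hence $\delta_0$ is strongly connected.

Let $\sigma^*$ be the state whose true variables are the counter bits and $y_{\pi(1,1)},\dots,y_{\pi(m,1)}$. It lies in $\mathbf I$. Hide the single pair $(\mathit{Init},\sigma^*)$. Any fixed state with at most $m$ true $y$-variables satisfies each random clause with probability at most $1/2$, so all pairs that start at it are cheap. Therefore $R_2=\mathbf I$.

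Fix a query $(\alpha,\beta)$ that is valid for $\delta_0$ and has $\mathit{Init}\in\alpha$. Let $G$ be the negation of a clause of $\beta$, and let $Z$ be the set of $y$-variables that occur negatively in $G$.

If $|Z|\le m^2$, then $\sigma^*\in G$ is impossible. Otherwise, making all $y$-variables outside $Z$ true in $\sigma^*$ would give a state of $G$ with a full counter and at most $m^2$ false $y$-variables. The pair from $\mathit{Init}$ to such a state has loss at most $m2^{-m}$, contradicting validity. If $|Z|>m^2$, then $\Pr[\sigma^*\in G]\le2^{-m}$.

So Lemma 1 applies with $\gamma=Q2^{-m}$. For $Q=2^{m/3}$ the success probability is $o(1)$. ∎

## 5 A Lower Bound for Frames of Bounded Depth

The labeling of §4 moves a large part of a row in one step, and formulas of bounded depth can estimate densities roughly. We therefore slow the sweep down. In each row, the stars will be rarer than both the zeros and the ones by a large polylogarithmic factor, except at the two extreme labels.

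### 5.1 Background: Restrictions and Spread

We use two known results. A *$p$-random restriction* leaves a $p$-random set of variables free and fixes the others uniformly. The first result is a form of Håstad's switching lemma [16] for bounded depth.

**Theorem 4 (a consequence of [15, Thm. 1.1]).** *For every $\Delta\ge2$ there is a constant $K_\Delta\ge1$ with the following property. Let $f$ have a formula of depth $\Delta$ and size at most $2^r$, where $r\ge1$. For every integer $i\ge1$, the probability that a $p$-random restriction of $f$ has decision-tree depth at least $i$ is at most $(K_\Delta\,p\,r^{\Delta})^i$.*

**Theorem 5 (spread lemma [1, 14]; see also [20]).** *There is a constant $K$ with the following property. Let $\mathbf S$ be a random subset of a set $U$, where $|U|\le2^r$ and $r\ge1$. Suppose that $\Pr[T\subseteq\mathbf S]\le\kappa^{|T|}$ for all $T\subseteq U$. If $K\kappa r\le q\le1$, then with probability at least $0.9$ a $q$-random subset of $U$ contains a set in the support of $\mathbf S$.*

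### 5.2 Hiding the Sweep From Shallow Formulas

**Theorem 6.** *Fix $D\ge1$. Let $n$ be sufficiently large, $1\le k\le\log n$, and $s\ge2(\log n)^{(3D+14)k}$. There is a class of systems over $n$ variables, each with an $s$-fenced invariant of the form $I_h$, that no depth-$D$ algorithm with unrolling bound 1 solves at cost $n^{k/2}$.*

For $s=n$ this gives a lower bound of $n^{\Omega(\log n/\log\log n)}$, while CDNF-ITP is polynomial.

The proof rests on a combinatorial fact: a set of tables that has a shallow formula and is not too small contains a pair as in Lemma 2. We establish it in two steps. Let $r$ be an integer that is sufficiently large in terms of $D$, and put
$$\rho=r^{-(D+4)},\qquad p=\frac1{2K_{D+1}r^{D+1}},\qquad q=\frac p{80r}.$$
Let $\mu$ be the product distribution on $\{0,*,1\}^N$ in which each entry is $*$ with probability $\rho$ and is otherwise a uniform bit. Call $A\subseteq\{0,*,1\}^N$ *shallow* if $N\le2^r$ and $A$ is defined, in the two-bit encoding, by a formula of depth $D+1$ and size at most $2^r$.

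A point $x\in A$ is *stable on* $W\subseteq[N]$ if it stays in $A$ whenever its non-star entries in $W$ are replaced by arbitrary bits. Stability on $W$ implies stability on its subsets. The point $x$ is *robust* if it is stable on a $q$-random set with probability at least $0.9$.

**Lemma 4.** *If $A$ is shallow, its non-robust points have $\mu$-measure at most $2^{-r-1}$.*

*Proof.* Draw $x\sim\mu$. Independently, draw disjoint sets $W_1,\dots,W_{80r}$ by placing each coordinate in each $W_i$ with probability $q$, and in none with probability $1-p$. Let $\mathcal E$ be the event that $x\in A$ and $x$ is unstable on at least $2r$ of these sets.

For a fixed non-robust $x\in A$, the expected number of sets on which it is unstable exceeds $8r$. This number is at most $80r$, so $\Pr[\mathcal E\mid x]\ge(8r-2r)/80r>1/16$.

On the other hand, condition on the positions of the stars of $x$. Membership in $A$ becomes a Boolean function of the other entries, with a formula of no greater depth and size. Fixing the entries outside $\bigcup_iW_i$ as in $x$ is a $p$-random restriction of this function. If $\mathcal E$ occurs, a decision tree for the restriction must, on input $x$, read an entry in each set on which $x$ is unstable. So its depth is at least $2r$, and Theorem 4 gives $\Pr[\mathcal E]\le2^{-2r}$.

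The non-robust points therefore have measure at most $16\cdot2^{-2r}\le2^{-r-1}$. ∎

Robustness lets us change bits but does not let us move stars. To move them, we use the kernel and random-coloring argument of Alweiss, Lovett, Wu and Zhang [1].

**Lemma 5.** *If $A$ is shallow and $\mu(A)\ge2^{-r}$, then there are $x\le y$ in $A$ with at most $r+1$ common stars.*

*Proof.* For $\xi\in\{0,1\}^N$ and $S\subseteq[N]$, let $\xi^S$ be $\xi$ with stars written on $S$. If $\xi$ is uniform and $S$ is $\rho$-random, then $\xi^S\sim\mu$. By Lemma 4 we can fix $\xi$ so that a $\rho$-random set belongs to
$$\mathcal F=\{S:\ \xi^S\text{ is a robust point of }A\}$$
with probability at least $2^{-r-1}$. Let $\mathbf S$ be a $\rho$-random set conditioned on belonging to $\mathcal F$.

Choose an inclusion-maximal $C$ with $\Pr[C\subseteq\mathbf S]\ge(2\rho)^{|C|}$. One exists, because the empty set qualifies. Since $\Pr[C\subseteq\mathbf S]\le2^{r+1}\rho^{|C|}$, we have $|C|\le r+1$. By maximality, for all $T$,
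$$\Pr[T\subseteq\mathbf S\setminus C\mid C\subseteq\mathbf S]\le(2\rho)^{|T|}.$$
For large $r$ we have $2K\rho r\le q/2$. By Theorem 5, with probability at least $0.9$ over a $(q/2)$-random $W$, there is a set $S(W)\in\mathcal F$ with $C\subseteq S(W)\subseteq C\cup W$. Fix one such $S(W)$ for every $W$ that has one.

Now draw disjoint sets $W,W'$ by placing each coordinate in each of them with probability $q/2$. Given $W$, the set $W'$ contains each remaining coordinate independently with probability at most $q$. So the probability that $S(W)$ exists and $\xi^{S(W)}$ is unstable on $W'$ is at most $0.1$. The same holds with $W$ and $W'$ exchanged. Hence, with probability at least $0.6$, both $S=S(W)$ and $S'=S(W')$ exist, $\xi^S$ is stable on $W'$, and $\xi^{S'}$ is stable on $W$.

Fix such an outcome, and note that $S\cap S'=C$. Obtain $x$ from $\xi^S$ by writing 0 on $S'\setminus C\subseteq W'$. Obtain $y$ from $\xi^{S'}$ by writing 1 on $S\setminus C\subseteq W$. By stability, $x,y\in A$. The pair of entries $(x_i,y_i)$ is $(*,*)$ on $C$, is $(*,1)$ on $S\setminus C$, is $(0,*)$ on $S'\setminus C$, and is $(\xi_i,\xi_i)$ elsewhere. ∎

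It remains to choose a labeling such that Lemma 5 applies at every step of the sweep. We use labels with two geometric tails.

*Proof of Theorem 6.* Let $w=\lfloor(n-1)/2k\rfloor$, $r=\lceil\log^3n\rceil$ and $\varepsilon=((r+1)/w)^k$. For large $n$, $\varepsilon\le n^{-3k/4}$.

*The labeling.* Put
$$\tau_i=\frac{1-\rho}2\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^i,$$
and let $g$ be least with $\tau_g\le1/(4w)$. Then $\tau_g\ge1/(8w)$ and $g=O(\rho^{-1}\log n)$. We name the labels $-g-1,\dots,g+1$. Their number is $L=2g+3\le(\log n)^{3D+14}$ for large $n$. The labels $\pm(g+1)$ are called *extreme*.

Let $\Lambda$ be the symmetric random label with $\Pr[\Lambda>i]=\tau_i$ for $0\le i\le g$. For every non-extreme $i$,
$$\Pr[\Lambda=i]=\frac{2\rho}{1-\rho}\,\tau_{|i|},\qquad\min\{\Pr[\Lambda<i],\Pr[\Lambda>i]\}=\tau_{|i|}. \tag{3}$$
Label the cells by independent copies of $\Lambda$. Let $E$ be the event that each row has exactly one label $g+1$ and no label $-g-1$. Then
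$$\Pr[E]=\bigl(w\tau_g(1-2\tau_g)^{w-1}\bigr)^k\ge16^{-k}.$$
The hard distribution is that of $\delta_\lambda$ conditioned on $E$. By Lemma 3, each of its systems has a $2L^k$-fenced invariant, and $2L^k\le s$.

*Exposure.* Let $Q=n^{k/2}$. Fix a query $(\alpha,\beta)$ of depth $D$ and size at most $Q$ that is valid for $\delta_0$. Define
$$A=\{x:\ \langle x,1\rangle\in\alpha\text{ and }\langle x,0\rangle\notin\beta\}.$$
This set has a formula of depth $D+1$ and size at most $2Q+1\le2^r$. For all $x,y\in A$, the pair $(\langle x,1\rangle,\langle y,0\rangle)$ violates the query and so is not cheap. By Lemma 2,
$$\text{no } x\le y \text{ in } A \text{ have at most } r+1 \text{ common stars in every row.} \tag{4}$$

Fix a tuple of labels $t$, and consider $x^{\lambda,t}$ under the unconditioned labeling. By (3), an entry in a row with non-extreme $t_j$ can be generated as follows. With probability $2\tau_{|t_j|}/(1-\rho)$ the cell is *free*, and its entry is drawn as in $\mu$. Otherwise its entry is the constant 0 if $t_j>0$, and the constant 1 if $t_j<0$. (For $t_j=0$ every cell is free.)

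Let $E_t$ be the event that every row with extreme $t_j$ has at most one star in $x^{\lambda,t}$. Then $E$ implies $E_t$. Condition on entries for these rows that satisfy $E_t$, and on the set of free cells in the other rows. The free entries now have distribution $\mu$, and $A$ restricts to a shallow set on them.

If this set had measure at least $2^{-r}$, Lemma 5 would give $x\le y$ in $A$ with at most $r+1$ common stars in each non-extreme row. They would have at most one common star in each extreme row. This contradicts (4). Consequently,
$$\Pr[E\text{ and }x^{\lambda,t}\in A]\le\Pr[E_t\text{ and }x^{\lambda,t}\in A]\le2^{-r}.$$

The query exposes $P_\lambda$ only if $x^{\lambda,t}\in A$ for some $t$. Conditioned on $E$, this has probability at most $\gamma=(16L)^k2^{-r}$. By Lemma 1, the success probability is at most
$$(Q+1)\varepsilon+Q\gamma\le2n^{-k/4}+2^{O(\log^2n)-\log^3n}=o(1).\qquad∎$$

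## 6 Trading Unrolling for Queries

We now show that the clausal lower bound for decision lists is tight, and that Theorem 6 fails once threshold gates are allowed. Throughout, $I$ is an $s$-fenced invariant, $c=|I|_{\rm cnf}$, $d=|I|_{\rm dnf}$ and $n\ge2$.

### 6.1 Background: What CDNF-ITP Needs From BMC

A *separation test* receives a set of states $T$. It must answer true if $T\cap I=\emptyset$, and false if $T\cap R_s\ne\emptyset$. In the remaining case either answer is allowed. The next lemma is the argument of [13, §§4–5], rearranged to use only such tests.

**Lemma 6.** *An inductive invariant can be found with $c+1$ inductiveness checks and $O(ncd)$ separation tests, each on a CNF with at most $n+d$ clauses.*

*Proof.* Given a state $\sigma\notin I$, flip polarities so that $\sigma$ is the all-false state. We first show how to compute the upward closure $\mathcal M_\sigma(I)$ of $I$.

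Let $T$ be downward closed and suppose that it meets $I$. A minimal state of $T\cap I$ differs from $\sigma$, so it has a lower neighbor, which lies in $T\setminus I$. By the fence condition, that minimal state belongs to $R_s$. So on downward closed sets the test decides exactly whether $T\cap I=\emptyset$.

Maintain the DNF $H$ for the upward closure of the minimal states of $I$ found so far. While $T=\neg H$ meets $I$, go through the variables $y$, and replace $T$ by $T\land\neg y$ whenever this set still meets $I$. At the end, $T\cap I$ consists of the single state whose false variables are those added. This is a new minimal state of $I$. There are at most $d$ minimal states, because each is the least state of any DNF term of $I$ that contains it. So $(n+1)d+1$ tests yield $H=\mathcal M_\sigma(I)$.

Now start from $\varphi=\neg\mathit{Bad}$, and maintain $I\subseteq\varphi$. If the inductiveness check of $\varphi$ returns $(\sigma,\sigma')$, then $\sigma'\notin I$ and hence $\sigma\notin I$. Conjoin $\mathcal M_\sigma(I)$ to $\varphi$.

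The state $\sigma$ falsifies a clause of a fixed smallest CNF for $I$. With the polarities above, that clause is upward closed and contains $I$, so it contains $\mathcal M_\sigma(I)$. No later pre-state can falsify it. Hence $\varphi$ is inductive after at most $c$ rounds. ∎

### 6.2 A Matching Clausal Algorithm

**Theorem 7.** *Let $1\le\ell\le s$, and suppose that $I$ has rank at most $\theta$, where $\theta\ge1$. Given $s,\ell,\theta$, a deterministic clausal algorithm with unrolling bound $\ell$ finds an inductive invariant with*
$$\ell cd\cdot n^{O(\theta(1+\log(s/\ell)))}$$
*SAT calls, and with time polynomial in this bound. Except in inductiveness checks, each precondition is $\mathit{Init}$ or a cube, and each postcondition is a single clause.*

By [9] (see also [17]), $I$ has a decision tree with $2^{O(\log^2(c+d)\log n)}$ leaves. So when $c,d,s$ are polynomial in $n$, unrolling can be removed from Theorem 1 at quasi-polynomial cost. For decision lists we obtain the full trade-off.

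**Corollary 1.** *Let $1\le\ell\le s\le n$. Consider the systems over $n$ variables that have an $s$-fenced decision list, and algorithms with unrolling bound $\ell$.*

1. *The least cost of a clausal algorithm is at least $n^{\Omega(\log(s/\ell))-O(1)}$ and at most $n^{O(1+\log(s/\ell))}$. It is polynomial in $n$ if and only if $s/\ell=O(1)$.*
2. *For fixed $D$, every depth-$D$ algorithm has cost at least $n^{\Omega(\log(s/\ell)/\log\log n)-O(1)}$.*

The algorithm splits executions at their midpoint, as in Savitch's theorem [21]. It cannot enumerate all midpoints. Instead it covers them by cubes, each of which is either unreachable from the source or unable to reach the target within half the steps. The leaves of a tree for $I$ form such a cover, and the search procedure of Ehrenfeucht and Haussler [9] finds one.

**Algorithm 1.** A separation test with unrolling bound $\ell$.

```
procedure Cover(G, j, good)                      // G is a cube
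    if good(G) then return true
    if j = 0 then return false
    for each literal y over a variable not in G do
        if Cover(G ∧ y, j−1, good) then return Cover(G ∧ ¬y, j, good)
    return false

procedure Sep(X, Y, i)                           // Y is a cube
    if i = 0 then
        return X ∧ Y is unsatisfiable and
               the j-step query (X, ¬Y) is valid for j = 1, …, ℓ
    return Cover(true, θ, G ↦ Sep(X, G, i−1) or Sep(G, Y, i−1))

procedure Test(T)
    return Cover(true, θ, G ↦ G ∧ T is unsatisfiable
                              or Sep(Init, G, ⌈log(s/ℓ)⌉))
```

**Lemma 7.** *The call $\mathrm{Cover}(G,j,\mathit{good})$ evaluates $\mathit{good}$ at most $(2n+1)^{2j}$ times. If it returns true, then $G$ is a union of good cubes. It does return true if $I$ restricted to $G$ has rank at most $j$ and every cube on which $I$ is constant is good.*

*Proof.* A chain of calls with the same $j$ has length at most $n+1$. Each call in it evaluates $\mathit{good}$ once and makes at most $2n$ calls with $j-1$. The number $N_j$ of evaluations thus satisfies $N_0=1$ and $N_j\le(n+1)(1+2nN_{j-1})$, which gives the bound. The second claim follows by induction on the recursion.

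For the third claim, use induction on the number of variables not in $G$. If $I$ is constant on $G$, then $G$ is good. Otherwise, the root of a tree of rank at most $j$ for the restriction has a subtree of rank at most $j-1$. So the loop finds a literal $y$ for which the inner call succeeds. Whichever literal it finds, $I$ restricted to $G\land\neg y$ has rank at most $j$, so the final call succeeds too. ∎

*Proof of Theorem 7.* We prove two properties of $\mathrm{Sep}(X,Y,i)$ by induction on $i$.

(a) If it returns true, then no execution of at most $2^i\ell$ steps leads from $X$ to $Y$.

(b) If $X\subseteq I$ and $Y\cap I=\emptyset$, then it returns true.

For $i=0$, (a) is immediate and (b) holds because $I$ is inductive. Let $i>0$. For (a), split an execution from $X$ to $Y$ into two parts of at most $2^{i-1}\ell$ steps each. By Lemma 7 their common state lies in a good cube, which contradicts (a) for $i-1$. For (b), a cube disjoint from $I$ passes the first recursive call, and a cube inside $I$ passes the second. So Lemma 7 applies.

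If $\mathrm{Test}(T)$ returns true, then by (a) every state lies in a cube that misses $T$ or misses $R_s$. Hence $T\cap R_s=\emptyset$. If $T\cap I=\emptyset$, then cubes inside $I$ miss $T$, and cubes disjoint from $I$ are good by (b). Hence $\mathrm{Test}(T)$ returns true. So Test is a separation test.

With $i=\lceil\log(s/\ell)\rceil$, it makes $O(\ell\,(2N_\theta)^{i+1})$ SAT calls. Lemmas 6 and 7 give the stated bound. ∎

To extend the lower bounds to $\ell>1$, we slow the systems down with a clock.

*Proof of Corollary 1.* The upper bound is Theorem 7 with $\theta=1$.

For the lower bounds we may assume that $s\ge4\ell$ and that $n$ is large. Let $m$ be the power of two with $\ell\le m<2\ell$. Take a class from Theorem 2 or Theorem 6 over $n_0=n-\log m\ge n/2$ variables, and add a clock with values in $\mathbb Z_m$. Each step advances the clock. The original state takes a step of $\delta$ when the clock is 0, and stays unchanged otherwise. The sets $\mathit{Init}$ and $\mathit{Bad}$ ignore the clock.

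By the proof of Lemma 3, all of $I_h$ is reachable in $2L^k$ original steps. Since $\delta$ is reflexive, every state of $I_h$ is reachable with every clock value in $2mL^k$ new steps. So $I_h$ is $s$-fenced whenever $4\ell L^k\le s$.

An algorithm for the clocked systems can be simulated on the original ones. Write $\alpha_a$ for $\alpha$ with the clock fixed to $a$. An execution of $i\le\ell$ steps uses $\delta$ at most once. So an $i$-step query $(\alpha,\beta)$ splits into $m$ parts, one for each $a$. Each part is either the implication $\alpha_a\Rightarrow\beta_{a+i}$ or the one-step query $(\alpha_a,\beta_{a+i})$. Fixing the clock increases neither size nor depth, and it preserves CNF.

By reflexivity, a set $J$ is closed in the clocked system if and only if all $J_a$ are equal and closed under $\delta$. If they are not all equal, a counterexample is available without any query. So inductiveness checks and outputs also translate. Cost $Q$ with unrolling bound $\ell$ thus yields cost $mQ\le nQ$ with unrolling bound 1.

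Now apply Theorem 2 with $k=\lfloor\log_3(s/4\ell)\rfloor$, and Theorem 6 with $k=\lfloor\log(s/4\ell)/((3D+14)\log\log n)\rfloor$. In both cases $k\le\log n_0$, and the claimed bound is trivial when $k=0$. ∎

### 6.3 Frames That Count

A *threshold* of formulas $J_1,\dots,J_M$ states that at least a given number of them hold.

**Theorem 8.** *Given $s$ and $c$, a deterministic algorithm with unrolling bound 1 and unrestricted computation between queries finds an inductive invariant with $O(s^2n^2c^2d)$ queries. Except in inductiveness checks, each pre- and postcondition is a threshold of $O(ns^2)$ CNFs with $c$ clauses each.*

*Proof.* By Lemma 6, it suffices to implement a separation test for $T$ with $O(s^2nc)$ queries. We adapt the halving algorithm [18], approximating its vote by a sample as in [6].

Let $V$ initially consist of the CNFs with $c$ clauses that contain $\mathit{Init}$ and avoid $T$. Then $\log|V|=O(nc)$. Whenever $V$ is empty, answer false.

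Otherwise, let $f(\sigma)$ be the fraction of $V$ that contains $\sigma$, and put $\eta=1/(s+1)$. By Hoeffding's inequality and a union bound over the states, there is a list of $O(ns^2)$ members of $V$ whose corresponding fraction $\hat f$ is within $\eta/4$ of $f$ everywhere. Define
$$F_i=\{\sigma:\hat f(\sigma)\ge1-i\eta\},$$
and ask the one-step queries $(F_i,F_{i+1})$ for $0\le i<s$.

We have $\mathit{Init}\subseteq F_0\subseteq\dots\subseteq F_s$ and $F_s\cap T=\emptyset$. If all queries are valid, then $R_s\cap T=\emptyset$, and we answer true.

Otherwise we obtain a transition $(\sigma,\sigma')$ with $f(\sigma)-f(\sigma')>\eta/2$. Delete from $V$ the formulas that contain $\sigma$ but not $\sigma'$, and repeat. Each round deletes more than an $\eta/2$ fraction of $V$, so there are $O(snc)$ rounds. If $T\cap I=\emptyset$, then $I$ belongs to $V$ and is never deleted, so the answer is true. ∎

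*Remark 2 (Scope of the lower bounds).* Our queries constrain the first and last states of an execution separately. This covers the direct implementation of abstract interpretation in [13, §6], for a basis given in advance, whose queries have depth 3. It does not cover the other implementation given there, which monotonizes $\delta$ itself using formulas over both vocabularies. Nor does it cover algorithms that read the text of $\delta$ or the solver's proofs.

## 7 Related Work

***Lower bounds for invariant inference.*** Feldman, Immerman, Sagiv and Shoham [10] introduced the Hoare-query model and proved exponential lower bounds for inferring short CNF invariants. Those bounds assume no fence and also hold for algorithms that unroll, so they do not separate the two styles. The same paper separates Hoare queries from inductiveness checks, using systems that contain all the transitions an invariant permits. Our systems keep only the cheap ones among these and add a hidden execution. Our separation is one level higher: between one-step queries of restricted form and BMC.

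***Interpolation and PDR.*** The fence condition and the question about unrolling are from [11]. The algorithm behind Lemma 6 is from [13]. In [12], the number of frames of $\Lambda$-PDR is shown to be sometimes exponentially smaller than the unrolling bound needed by dual interpolation. Theorems 2, 3 and 6 give gaps in the opposite direction, measured in queries, for whole classes of algorithms.

***Exact learning.*** Answering with counterexamples that eliminate few candidates is Angluin's method of approximate fingerprints [2]. The use of sparse and dense states in Theorem 3 follows her lower bound for normal forms. Under the fence condition this method alone is not enough, because the system must also contain informative transitions. The sweep is designed to keep them out of reach of the queries. The upper bounds in §6 combine known techniques [6, 9, 18, 21].

***Circuit complexity.*** Formulas of bounded depth cannot detect small changes in the bias of their input bits [22], and this motivates the slow sweep in §5. We need a stronger conclusion: two comparable points with almost disjoint stars, inside a set of quasi-polynomially small measure. Lemma 5 obtains it from the switching lemma [15, 16] and the spread lemma [1, 14].

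## 8 Conclusion

For black-box algorithms with clausal or bounded-depth queries, the polynomial bound of Feldman and Shoham depends on unrolling, even for monotone decision lists. With clausal queries and $s\le n$, a constant factor is all that can be saved at polynomial cost. Frames built from the monotone theory cannot remove unrolling either, whereas frames with a threshold gate can do so as far as the number of queries is concerned.

Three questions remain open. Our bound for bounded depth is weaker than the clausal bound by a factor of $\log\log n$ in the exponent. We do not know whether the product $\theta\log(s/\ell)$ in Theorem 7 is necessary for trees of growing rank. Finally, Theorem 8 bounds queries only, and it would be interesting to find a practical variant of PDR whose frames are cardinality constraints over lemmas.
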